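# A stability threshold for correlation clustering on general graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance has the $(c,\epsilon)$-property if every $c$-approximation to the objective is $\epsilon$-close to an unknown target clustering. For $k$-median, $k$-means, and correlation clustering on complete graphs, any constant $c>1$ suffices for finding a clustering of low error. Balcan and Braverman asked what happens for correlation clustering on graphs that are not complete. There the best approximation ratio is $O(\log n)$, and no guarantee was known for smaller $c$.

We show that this problem has a threshold $c^*\le 2$. For every $c>c^*$, a polynomial time algorithm achieves error $O(\epsilon\sqrt{\log n}\,\log(1/\epsilon))$, for arbitrary weights and any number of clusters of any sizes. If $c>2$ and the target clusters are large, the error is at most $3\epsilon$. For every $c<c^*$, no polynomial time algorithm achieves error $1/5$, even when $\epsilon=n^{-0.99}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, we have $c^*>1$, and under the Unique Games Conjecture $c^*\ge 3/2$.

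## 1 Introduction

In correlation clustering [7], some pairs of objects are marked as similar and some as different, and one looks for a partition that contradicts as few marks as possible. Often only a small part of the pairs have been compared, and the comparisons carry different weights. This general form of the problem is equivalent to minimum multicut. The best polynomial time approximation ratio is $O(\log n)$ [9, 11], and under the Unique Games Conjecture every constant ratio is NP-hard [10]. A proof of that conjecture has appeared in a recent preprint [21].

The objective, however, is usually a stand-in for closeness to a correct clustering. Balcan, Blum and Gupta [5] formalized this by the $(c,\epsilon)$-property: all $c$-approximations agree with the target on all but an $\epsilon$ fraction of the points. For $k$-median and $k$-means they obtained error $O(\epsilon)$ for every constant $c>1$. Balcan and Braverman [6] proved results of this kind for min-sum and for correlation clustering on complete graphs.

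Their argument for correlation clustering shows that an existing constant factor approximation algorithm is already accurate. They gave an example where this reasoning fails on a graph that is not complete, and posed the case of such graphs as an open question. To our knowledge, the only guarantee for it so far comes from running the $O(\log n)$-approximation, which needs $c=\Omega(\log n)$.

### 1.1 Our Results

We show that the answer depends on $c$, and that it changes abruptly at one constant $c^*$.

- **Above the threshold.** For $c>c^*$ we find, in polynomial time, a single clustering of error
$$O\Big(\epsilon+\frac{\epsilon\sqrt{\log n}\,\log(1/\epsilon)}{c}\Big)$$
(Theorem 11). Nothing is assumed about the graph, the weights, or the number and sizes of the clusters, and the optimal value need not be known. For $c>2$ and large target clusters, the error is at most $3\epsilon$ (Theorem 12).
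- **Below the threshold.** For $1<c<c^*$, error $1/5$ cannot be reached in polynomial time, even when $\epsilon=n^{-0.99}$ (Theorem 5).
- **Location of the threshold.** We prove $c^*\le2$ (Theorem 13). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, we have $c^*\ge1.04$, and $c^*\ge3/2$ under the Unique Games Conjecture (Theorem 16). Both lower bounds hold on unweighted graphs.

Thus the complete graph theorem of [6], which covers all $c>1$, has no counterpart for general graphs. Yet a constant $c$ is enough, although the objective is hard to approximate within any constant. That hardness persists under the $(c,\epsilon)$-property, since adding a large, heavy positive clique gives the property to any instance without changing its optimal value.

The number $c^*$ is defined by a question about two points: if all $c$-approximations agree on whether $s$ and $t$ belong together, can we tell what they say? Our main technical result reduces the whole clustering problem to this question, with an arbitrarily small loss in $c$.

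The results have two limitations. We do not determine $c^*$ exactly. Also, for constant $c$ the error bound is informative only when $\epsilon$ is below roughly $1/(\sqrt{\log n}\log\log n)$. For constant $\epsilon$, it lowers the required $c$ from $O(\log n)$ to $O(\sqrt{\log n})$.

### 1.2 Related Work

**Work on stable and semi-random instances:** Makarychev, Makarychev and Vijayaraghavan [18] solve two-cluster instances that are stable under weight perturbations by a factor of order $\sqrt{\log n}\log\log n$. In [19] they recover a planted clustering on a general graph, assuming semi-random noise together with expansion, regularity and density conditions. Balcan [4] asked about the $(c,\epsilon)$-property for sparsest cut. Closest in spirit to our algorithm is the work of Arora, Ge and Sinop [2], who approximate sparsest cut nearly optimally when small sets expand much more than the optimal cut.

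**Work on graph decompositions:** We use the sparse cut algorithm of Arora, Rao and Vazirani [3] inside recursive decompositions of the kind studied by Kannan, Vempala and Vetta [16]. Counting boundary edges in the weight of a vertex is taken from the boundary-linked decompositions of Goranci, Räcke, Saranurak and Tan [14]. Improving or trimming a set by a minimum cut computation follows Andersen and Lang [1] and Saranurak and Wang [22]. Cycles with one negative edge are a standard lower bound for correlation clustering [11]. Trying increasing guesses for the optimal value comes from [5].

**Work on hardness:** Our reductions start from [15, 17, 20]. Lemma 15 is a variant of the multicut hardness of [10]. Choosing between two formulas of which exactly one is satisfiable is a device of Even, Selman and Yacobi [12].

## 2 Definitions and Preliminaries

An instance is a set $S$ of $n$ points with two nonnegative rational weights on each pair: $w(u,v)$ for a *positive* edge and $w^-(u,v)$ for a *negative* edge. We write $w(A,B)$ and $w^-(A,B)$ for the total weights between disjoint sets, and $w(\partial A)=w(A,S\setminus A)$.

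A clustering is a partition of $S$ into any number of parts. Its *disagreements* are the positive edges between parts and the negative edges inside parts. Their total weight is its cost $\Phi$. We fix an optimal clustering $\mathcal C^*$, of cost $\mathrm{OPT}$, and call its parts *optimal clusters*. A positive edge between two optimal clusters is *crossing*, so crossing edges weigh at most $\mathrm{OPT}$ in total. A *$c$-approximation* is a clustering of cost at most $c\cdot\mathrm{OPT}$.

Two clusterings *agree outside $Z$* if they induce the same partition of $S\setminus Z$. Let $d(\mathcal C,\mathcal C')$ be the least size of such a set $Z$. This is a metric, and $d/n$ is the best-matching distance used in [6]. The *error* of $\mathcal C$ is $d(\mathcal C,\mathcal C_T)/n$, where $\mathcal C_T$ is the target.

**Definition 1** [5] *An instance has the $(c,\epsilon)$-property if every $c$-approximation has error less than $\epsilon$.*

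We take $1/n\le\epsilon\le1/2$ and put $m=\lceil2\epsilon n\rceil\le3\epsilon n$. By the triangle inequality, the property gives
$$\Phi(\mathcal C)\le c\cdot \mathrm{OPT}\quad\Longrightarrow\quad d(\mathcal C,\mathcal C^*)<m. \tag{1}$$

An algorithm is *efficient* if it runs in randomized polynomial time and succeeds with probability at least $2/3$. Subroutines are repeated until their failure probability is negligible.

**Definition 2** *The input to $\mathrm{Pair}(c)$ is an instance with two marked points $s,t$. It is promised that they are together in every $c$-approximation or apart in every $c$-approximation, and the task is to decide which. The threshold $c^*$ is the infimum of all $c>1$ for which $\mathrm{Pair}(c)$ has an efficient algorithm.*

The promise gets stronger as $c$ grows, so $\mathrm{Pair}(c)$ has an efficient algorithm for all $c>c^*$.

Let $\mu$ assign positive weights to the points of $X\subseteq S$. A nontrivial cut $(A,X\setminus A)$ is *$\phi$-sparse* if $w(A,X\setminus A)\le\phi\min(\mu(A),\mu(X\setminus A))$. We call $(X,\mu)$ a *$\phi$-expander* if it has no such cut.

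**Fact 3** [3] *There is $\rho=O(\sqrt{\log n})$, $\rho\ge1$, and an efficient algorithm that either finds a $\phi$-sparse cut or correctly reports that $(X,\mu)$ is a $\phi/\rho$-expander.*

We only need this for weights $\mu$ within a factor $O(n)$ of each other. That case reduces to unit weights, at a loss of a factor $2$, by replacing $v$ with $\lceil\mu(v)/\min\mu\rceil$ copies tied by heavy edges.

**Fact 4** *Let $(X,\mu)$ be a $\phi$-expander, and let $C$ be an optimal cluster maximizing $\mu(X\cap C)$. Then $\mu(X\setminus C)$ is at most $2/\phi$ times the weight of the crossing edges inside $X$.*

Indeed, every other optimal cluster $C'$ has $\mu(X\cap C')\le\mu(X)/2$, and so $w(X\cap C',X\setminus C')\ge\phi\,\mu(X\cap C')$. Summing over $C'$ counts each crossing edge at most twice.

## 3 The Correlation Clustering Problem on General Graphs

We begin with the easy direction, that accurate clustering solves the pair problem.

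**Theorem 5** *Fix $1<c<c^*$ and $0<b<1$. No efficient algorithm achieves error at most $1/5$ on all instances with the $(c,n^{-b})$-property.*

**Proof:** Take an input to $\mathrm{Pair}(c)$ with $n_0$ points. Join $s$ and $N$ new points into a positive clique, so heavy that cutting it costs more than $c\cdot\mathrm{OPT}$. Do the same for $t$. Choose $N\ge3n_0$, polynomial in $n_0$, so that $n=n_0+2N$ satisfies $n^{1-b}\ge n_0$.

The optimal value is unchanged. Every $c$-approximation keeps each clique whole and restricts to a $c$-approximation of the input. Hence all $c$-approximations agree on the cliques, and the $(c,n^{-b})$-property holds with target $\mathcal C^*$.

On the $2N$ new points, the two possible targets are at distance $N$. Since $n/5<N/2$, a clustering of error at most $1/5$ tells them apart. This would solve $\mathrm{Pair}(c)$ efficiently. ■

**General overview of the algorithm.** The rest of this section proves the converse. We first show that, apart from a few points, small subsets of an optimal cluster are strongly tied to the rest of it. We also show that the pair problem can compare two large sets, provided each lies mostly in one optimal cluster.

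Next we find such sets, called large cores, using positive edges only. The remaining points are attached to cores by a single flow, so that each crossing edge is charged once. Clusters too small to contain a large core are recovered by a separate recursion. Finally, a linear program tells us when a guess for $\mathrm{OPT}$ can be trusted.

### 3.1 Properties of Stable Instances

For the rest of Section 3 the instance has the $(c,\epsilon)$-property. We assume $\mathrm{OPT}>0$, since otherwise the components of the positive graph are optimal. We also assume $4m\le n$, since otherwise $\epsilon>1/12$ and our bounds are trivial.

Given a parameter $\Gamma>0$, set
$$M=4m,\qquad h=\frac{\Gamma}{6m},\qquad \theta=\frac h{20},\qquad L=3\Big\lceil1+\log_{3/2}\frac{2n}M\Big\rceil .$$
Then $L\ge9$ and $L=O(\log(1/\epsilon))$. Call $\Gamma$ *valid* if $\Gamma\le(c-1)\mathrm{OPT}$.

**Lemma 6** *Let $\Gamma$ be valid. There is a set $B$ with $|B|<2m$ such that, writing $g(A)=|A\setminus B|$, every optimal cluster $C$ and every $A\subseteq C$ satisfy*
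$$w(A,C\setminus A)\ge h\min\big(g(A),\,g(C\setminus A),\,M\big). \tag{2}$$

**Proof:** Start with $B=\emptyset$. While some $A\subseteq C$ violates (2), let $D$ be the smaller of $A\setminus B$ and $(C\setminus A)\setminus B$, and add $D$ to $B$. The set $D$ is nonempty. Its positive weight to what remains of $C\setminus B$ is less than $h\min(|D|,M)$.

Suppose that $|B|$ reaches $2m$, and stop the first time it does. Refine $\mathcal C^*$ by making each removed set $D$ a cluster of its own. This creates no negative disagreement, and it cuts new positive weight less than $h(2m+M)=\Gamma$. The refinement is therefore a $c$-approximation.

Its distance from $\mathcal C^*$ is the sum, over optimal clusters $C$, of the number of points of $C$ outside its largest part. If the largest part is $C\setminus B$, this number is $|C\cap B|$. Otherwise it is at least $|C|/2$, because each removed $D\subseteq C$ has $|D|\le|C|/2$. So the distance is at least $|B|/2\ge m$, contradicting (1). ■

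We call the points outside $B$ *good*. The set $B$ is used only in the analysis.

For disjoint sets $X,Y$ and $\kappa>0$, let $I(X,Y,\kappa)$ be the instance with two new points $s,t$. The point $s$ has a positive edge of weight $\kappa/|X|$ to each point of $X$, and $t$ has one of weight $\kappa/|Y|$ to each point of $Y$.

**Lemma 7** *Let $1<c_1<c_0\le\min(c,3)$ and $\delta\le1/4$. Suppose $|X|,|Y|\ge M$, and that optimal clusters $C,C'$ satisfy $|X\setminus C|\le\delta|X|$ and $|Y\setminus C'|\le\delta|Y|$. If*
$$\kappa\ge6\,\mathrm{OPT}\qquad\text{and}\qquad6\delta\kappa\le(c_0-c_1)\mathrm{OPT},$$
*then every $c_1$-approximation of $I(X,Y,\kappa)$ puts $s,t$ together exactly when $C=C'$.*

**Proof:** Adding $s$ to $C$ and $t$ to $C'$ gives a clustering of cost at most $\mathrm{OPT}+2\delta\kappa$. So a $c_1$-approximation costs at most $c_0\mathrm{OPT}\le\kappa/2$.

By (1), its restriction to $S$ agrees with $\mathcal C^*$ outside a set $Z$ with $|Z|<m\le|X|/4$. At least half of $X$ is in the cluster of $s$, since the edges cut at $s$ weigh at most $\kappa/2$. Hence some $x\in(X\cap C)\setminus Z$ is with $s$. Likewise some $y\in(Y\cap C')\setminus Z$ is with $t$. The points $x,y$ are together exactly when $C=C'$. ■

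### 3.2 Cells and Cores

Our first procedure handles small clusters. Each sparse cut is improved before it is used, which keeps mistakes from accumulating along the recursion.

---

**Algorithm 1** Cells

Start with $X=S$. Apply Fact 3 to $X$, with unit weights and $\phi=\theta$.

- **If** no cut is found, declare $X$ a *cell*.
- **Else** let $(A,X\setminus A)$ be the cut. By a minimum cut computation, find $A'\subseteq X$ minimizing $w(A',X\setminus A')+2\theta|A'\triangle A|$. Recurse on $A'$ and $X\setminus A'$.

---

Comparing $A'$ with $A$ gives $|A'\triangle A|\le\frac12\min(|A|,|X\setminus A|)$. Both sides are thus nonempty, and the recursion ends.

**Lemma 8** *Let $\Gamma$ be valid. There is a set $Z$ of size $O(m+\rho\,\mathrm{OPT}/\theta)$ with the following property. Two points outside $Z$, each in an optimal cluster with at most $2M$ good points, share a cell exactly when they share an optimal cluster.*

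**Proof:** Fix an optimal cluster $C$ with $g(C)\le2M$. Follow the recursion, always entering a side that holds at least half of the good points of $C$ still present. At step $k$, let $D_k$ be the part of $C$ left on the other side, and let $R_k$ be the part that is kept.

Moving $D_k$ across the improved cut would uncut the edges from $D_k$ to $R_k$, and would newly cut only edges leaving $C$. By minimality,
$$w(D_k,R_k)\le w(D_k,S\setminus C)+2\theta|D_k|. \tag{3}$$

Let $\ell$ be the number of good points of $C$ outside the final cell. We claim that some prefix union $D=D_1\cup\dots\cup D_j$ has $\min(g(D),g(C\setminus D))\ge\ell/3$. If $\ell\le g(C)/3$, take all the steps. Otherwise take the first $j$ with $g(D)>g(C)/3$. At least $2g(C)/3$ good points were present before step $j$, and at least half of them are kept, which proves the claim.

Now $\ell/3\le M$ and $|D|\le\ell+|B\cap C|$. Summing (3) over $k\le j$ and applying (2) gives
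$$\frac{h\ell}3\le w(D,C\setminus D)\le w(\partial C)+\frac h{10}\big(\ell+|B\cap C|\big).$$
Thus $\ell\le5w(\partial C)/h+|B\cap C|$. Over all such $C$, at most $10\,\mathrm{OPT}/h+2m$ good points are lost.

The cells are disjoint $\theta/\rho$-expanders. By Fact 4, at most $2\rho\,\mathrm{OPT}/\theta$ points lie outside the most frequent optimal cluster of their cell. Let $Z$ consist of these points, the lost points, and $B$. ■

The second procedure finds the large sets required by Lemma 7. For nonempty $P\subseteq S$ and $v\in P$, define
$$\mu_P(v)=\theta+w(v,S\setminus P),\qquad R(P)=\frac{\mu_P(P)}{|P|}=\theta+\frac{w(\partial P)}{|P|}.$$

---

**Algorithm 2** Cores

Set $U=S$. While some $P\subseteq U$ has $w(\partial P)<\theta|P|$, take such a $P$ and do:

1. While $|P|\ge M$ and Fact 3 finds a $1/L$-sparse cut of $(P,\mu_P)$: let $A$ be the side of smaller $\mu_P$-weight. **If** $R(P\setminus A)\le R(P)$, replace $P$ by $P\setminus A$, **else** replace $P$ by $A$.
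2. **If** $|P|\ge M$, declare $P$ a *large core*. **Else** replace $P$ by a subset $P'\subseteq P$ minimizing $w(\partial P')-5\theta|P'|$, and declare it a *small core*.
3. Remove the new core from $U$.

Finally, route $\theta$ units of flow from each point of $U$ to $S\setminus U$, within the capacities $w$. Stop every flow path at its first core point. Each core point sends $\theta$ units to itself along a path with no edges.

---

Boundaries are always measured in the whole graph. The loop condition and the minimization in step 2 are minimum cut computations.

**Lemma 9** *For any $\Gamma>0$, Algorithm 2 runs in polynomial time, and:*

(a) *every core $P$ is nonempty and has $w(\partial P)<5\theta|P|$;*

(b) *for every large core $P$, the pair $(P,\mu_P)$ is a $1/(\rho L)$-expander;*

(c) *every subset $D$ of a small core $P$ has $w(D,S\setminus P)\le w(D,P\setminus D)+5\theta|D|$;*

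(d) *the flow exists, and at most $\mu_P(v)$ of it ends at a point $v$ of a core $P$.*

**Proof:** Consider an iteration of step 1, with $a=w(A,P\setminus A)\le\mu_P(A)/L$. Passing to either side adds $a$ to the weight of that side. If we pass to $P\setminus A$, then neither $\mu_P(P)$ nor $R(P)$ increases.

Suppose we pass to $A$. Then $\mu_A(A)\le(1+1/L)\mu_P(P)/2\le\frac23\mu_P(P)$. The new weights of the two sides add up to $\mu_P(P)+2a$, and $R(P\setminus A)>R(P)$. Therefore
$$\mu_A(A)<R(P)|A|+2a\le R(P)|A|+\tfrac2L\,\mu_A(A),$$
which gives $R(A)\le R(P)/(1-2/L)\le e^{3/L}R(P)$.

The weight $\mu_P(P)$ starts below $2\theta n$, and it is at least $\theta M$ whenever an iteration begins. So we pass to $A$ at most $L/3$ times. Since $R(P)$ starts below $2\theta$, it ends below $2e\theta<6\theta$. Thus $w(\partial P)<5\theta|P|$ after step 1, and the minimum in step 2 is negative. This proves (a). In particular, $U$ shrinks in every round.

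Part (b) is the stopping condition of step 1. Part (c) says that removing $D$ does not improve the minimum in step 2.

At the end, every $A\subseteq U$ has $w(\partial A)\ge\theta|A|$, so the flow exists by the max-flow min-cut theorem. Flow from $U$ reaches $v$ only on edges from $U$, whose weight is at most $w(v,S\setminus P)$. This proves (d). ■

Let $P_1,\dots,P_r$ be the large cores. Any partition $\Pi$ of $\{1,\dots,r\}$ into classes defines a clustering $\mathcal A(\Pi)$. For each class, the points that send more than half of their flow to the cores of that class form one cluster. The remaining points are grouped by their cells.

Let $C_j$ be an optimal cluster maximizing $\mu_{P_j}(P_j\cap C_j)$, and put
$$E_0=m+\rho L\,\mathrm{OPT}/\theta .$$

**Lemma 10** *Let $\Gamma$ be valid. Then $\sum_j|P_j\setminus C_j|\le2E_0$. Moreover, suppose that $J\subseteq\{1,\dots,r\}$ is such that any $i,j\notin J$ share a class of $\Pi$ exactly when $C_i=C_j$. Then*
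$$d(\mathcal A(\Pi),\mathcal C^*)=O\Big(E_0+\sum_{j\in J}|P_j|\Big).$$

**Proof:** For a point $v$ of a core $P$, write $\mu(v)=\mu_P(v)\ge\theta$. Fact 4 and Lemma 9(b) give
$$\sum_j\mu(P_j\setminus C_j)\le2\rho L\,\mathrm{OPT}, \tag{4}$$
which proves the first claim.

Call an optimal cluster *light* if some small core contains more than half of its good points. A light cluster has fewer than $2M$ good points. We mark four kinds of core points and bound their $\mu$-weight.

*(i) Points of $P_j\setminus C_j$, for any $j$.* By (4), these weigh $O(\theta E_0)$.

*(ii) Points of the large cores $P_j$ with $C_j$ light.* Let $P$ be the small core that makes $C_j$ light. Applying (2) to $P\cap C_j$ gives
$$h\,g(C_j\setminus P)\le w(\partial P)<5\theta M=hM/4 .$$
So $P_j$ contains fewer than $M/4$ good points of $C_j$. At least three quarters of $P_j$ therefore lies in $B$ or outside $C_j$. These cores have total size $O(E_0)$, and by Lemma 9(a) they weigh $O(\theta E_0)$.

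*(iii) Points of small cores whose optimal cluster is not light.* Let $D=P\cap C$, where $P$ is a small core and $C$ is not light. Then $g(D)\le g(C\setminus D)$ and $g(D)<M$. By (2) and Lemma 9(c),
$$h\big(|D|-|D\cap B|\big)\le w(D,S\setminus P)\le w(D,P\setminus D)+\tfrac h4|D| .$$
The sets $D$ are disjoint, and the edges counted in $w(D,P\setminus D)$ are crossing. Hence $\sum|D|\le\frac43(2\,\mathrm{OPT}/h+|B|)$. Since $\mu(D)\le w(D,P\setminus D)+6\theta|D|$, these points weigh $O(\theta E_0)$.

*(iv) Points of $P_j$ with $j\in J$.* These weigh at most $6\theta\sum_{j\in J}|P_j|$.

Call a flow path *clean* if it uses no crossing edge and ends at an unmarked point. By Lemma 9(d), the other paths carry at most $\mathrm{OPT}$ plus the weight of the marked points. So all but $O(E_0+\sum_{j\in J}|P_j|)$ points send more than half of their flow on clean paths.

Let $u$ be such a point, in the optimal cluster $C$. Its clean paths end at unmarked core points of $C$.

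- If $C$ is light, these ends lie in small cores, by (i) and (ii). So $u$ is grouped by its cell.
- If $C$ is not light, these ends lie in large cores $P_j$ with $C_j=C$ and $j\notin J$, by (i), (iii) and (iv). All such cores are in one class, and different clusters $C$ give different classes.

After we also discard the set $Z$ of Lemma 8, the clusterings $\mathcal A(\Pi)$ and $\mathcal C^*$ agree. ■

**Note:** Lemma 10 holds for every $c>1$, and $r\le1/\epsilon$. So once $\mathrm{OPT}$ is guessed within a factor of $2$, trying all $\Pi$ gives a list of $(1/\epsilon)^{O(1/\epsilon)}$ clusterings, one of which has error $O(\epsilon+\epsilon\rho L/(c-1))$. The threshold matters only for choosing $\Pi$.

### 3.3 Algorithm for Correlation Clustering

Fix a constant $c_0>c^*$. Since $c^*\le2$ by Theorem 13 below, we may decrease $c_0$ and assume $c_0\le3$. Fix $c_1$ with $c^*<c_1<c_0$, and put
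$$\gamma=\frac{c_0-1}8,\qquad\delta=\frac{\gamma(c_0-c_1)}{72},\qquad E=Km\Big(1+\frac{\rho L}c\Big),$$
where $K$ is a sufficiently large constant.

For a clustering $\mathcal A=\{A_1,A_2,\dots\}$, let $\mathrm{val}(\mathcal A)$ be the minimum of
$$\sum_i\sum_{\{u,v\}}\Big(w(u,v)\,|x_{ui}-x_{vi}|+w^-(u,v)\max(0,x_{ui}+x_{vi}-1)\Big)$$
subject to
$$x\ge0,\qquad\sum_ix_{ui}\le1\ \text{ for all }u,\qquad\sum_i\sum_{u\in A_i}(1-x_{ui})\le E .$$
This is a linear program.

---

**Algorithm 3** Correlation Clustering Algorithm

**Input:** the instance, scaled to have integer weights; $c\ge c_0$; $\epsilon$.

For $\Lambda=1,2,4,\dots$, up to twice the total weight, do:

1. Run Algorithms 1 and 2 with $\Gamma=(c-1)\Lambda/2$.
2. Build a graph on $\{1,\dots,r\}$, giving vertex $j$ weight $|P_j|$. Join $i$ and $j$ if the algorithm for $\mathrm{Pair}(c_1)$ answers "together" on $I(P_i,P_j,6\Lambda/\gamma)$.
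3. Delete vertices so that disjoint cliques remain, using at most $3$ times the least possible weight. Let $\Pi$ consist of these cliques, with the deleted vertices as singletons.
4. **If** $\mathrm{val}(\mathcal A(\Pi))\le2\Lambda$, **output** $\mathcal A(\Pi)$ and stop.

---

Step 3 asks for a vertex set meeting every induced path on three vertices, so the algorithm of [8] gives the factor $3$. If a promise in step 2 fails, the call is still cut off at its time bound, and its answer may be arbitrary.

**Theorem 11** *Fix $c_0>c^*$. If $c\ge c_0$ and the instance has the $(c,\epsilon)$-property, then Algorithm 3 efficiently outputs a clustering of error*
$$O\Big(\epsilon+\frac{\epsilon\sqrt{\log n}\,\log(1/\epsilon)}c\Big).$$
*The hidden constant depends only on $c_0$.*

**Proof:** Write $\mathcal A$ for the clustering built from a guess $\Lambda$. We prove three claims.

*Claim 1: if $\gamma\,\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$, then $d(\mathcal A,\mathcal C^*)\le E$.*

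Here $\Gamma$ is valid, and $\mathrm{OPT}/\theta=120m\,\mathrm{OPT}/\Gamma=O(m/c)$. Thus $E_0=O(m(1+\rho L/c))$. The value $\kappa=6\Lambda/\gamma$ lies between $6\,\mathrm{OPT}$ and $12\,\mathrm{OPT}/\gamma$, so it meets both conditions of Lemma 7.

Call $j$ *impure* if $|P_j\setminus C_j|>\delta|P_j|$. By Lemma 10, the impure vertices weigh at most $2E_0/\delta$ in total. By Lemma 7, two other vertices $i,j$ are joined exactly when $C_i=C_j$. Deleting the impure vertices would therefore leave disjoint cliques, and so step 3 deletes weight at most $6E_0/\delta$.

Apply Lemma 10 with $J$ the set of vertices that are impure or deleted. It gives $d(\mathcal A,\mathcal C^*)=O(E_0/\delta)$, which is at most $E$ when $K$ is large.

*Claim 2: the algorithm stops at some $\Lambda<2\,\mathrm{OPT}$.*

Suppose it reaches the guess with $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$. By Claim 1, $\mathcal A$ and $\mathcal C^*$ agree outside a set $Z$ of size at most $E$. Let $x_{\cdot i}$ be the indicator of the optimal cluster containing $A_i\setminus Z$, or zero if that set is empty. This solution is feasible and has value at most $2\,\mathrm{OPT}\le2\Lambda$. So the test in step 4 succeeds.

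*Claim 3: if the algorithm stops at $\Lambda<\gamma\,\mathrm{OPT}$, then $d(\mathcal A,\mathcal C^*)\le4E+m$.*

Take an optimal $x$ and a uniform $\tau\in(1/2,3/4)$. The sets $Q_i=\{u:x_{ui}>\tau\}$ are disjoint. Let $\mathcal Q$ be the clustering that consists of these sets and follows $\mathcal C^*$ on the remaining points.

Every disagreement of $\mathcal Q$ is a disagreement of $\mathcal C^*$, a positive edge leaving some $Q_i$, or a negative edge inside some $Q_i$. An edge $uv$ leaves $Q_i$ with probability at most $4|x_{ui}-x_{vi}|$. It lies inside $Q_i$ with probability at most $2\max(0,x_{ui}+x_{vi}-1)$. Hence, for some $\tau$,
$$\Phi(\mathcal Q)\le\mathrm{OPT}+4\,\mathrm{val}(\mathcal A)\le(1+8\gamma)\mathrm{OPT}\le c\cdot\mathrm{OPT}.$$
By (1), $d(\mathcal Q,\mathcal C^*)<m$. Each $u\in A_i\setminus Q_i$ has $1-x_{ui}\ge1/4$, so $d(\mathcal A,\mathcal Q)\le4E$. This proves the claim.

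Together the claims show that the output is within $4E+m$ of $\mathcal C^*$. Finally, $\mathcal C^*$ is within $\epsilon n$ of the target. ■

When the target clusters are large, the logarithmic factors can be removed from the error.

**Theorem 12** *For every fixed $c>2$ there is a constant $K'$ such that the following holds. If the instance has the $(c,\epsilon)$-property and every target cluster has at least $K'\epsilon n\sqrt{\log n}\log(1/\epsilon)$ points, then we can efficiently find a clustering of error at most $3\epsilon$.*

**Proof:** Let $\mathcal A$ be the output of Algorithm 3, and let $F=4E+m$. Then $d(\mathcal A,\mathcal C^*)\le F$ and $d(\mathcal A,\mathcal C_T)\le2F$. Define $\xi\in(0,1/2)$ by $1-2\xi=1/(c-1)$. Choose $K'$ so that all target clusters have at least $5F/\xi$ points.

The clusters $A\in\mathcal A$ with $|A|>2F$ correspond one-to-one to the target clusters $T_A$, with $|A\triangle T_A|\le2F$. They also correspond to distinct optimal clusters $C_A$, with $|A\triangle C_A|\le F$.

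For each such $A$, minimize $\sum w(u,v)|x_u-x_v|$ over $x\in[0,1]^S$ with $\|x-\mathbf 1_A\|_1\le F$. The minimum is at most $w(\partial C_A)$. Among the sets $\{u:x_u>\tau\}$ with $\xi<\tau<1-\xi$, let $A'$ have the smallest boundary. Then
$$w(\partial A')\le(c-1)\,w(\partial C_A),\qquad|A'\triangle T_A|\le F/\xi+2F\le2F/\xi .$$

Each number $w(\partial C_A)$ is at most $\mathrm{OPT}$, and their sum is at most $2\,\mathrm{OPT}$. Merge them into batches of sum at most $\mathrm{OPT}$ for as long as possible. At most three batches remain, since any two of them sum to more than $\mathrm{OPT}$.

Refining $\mathcal C^*$ by all the sets $A'$ of one batch gives a $c$-approximation. It agrees with the target outside a set $Z$ of fewer than $\epsilon n$ points. So for every target cluster $T$ and every $A'$ in the batch, $T\setminus Z$ is either contained in $A'$ or disjoint from it. Since $|T\setminus Z|>2F/\xi$, it is contained in $A'$ exactly when $T=T_A$.

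Outside the three sets $Z$, the sets $A'$ are therefore exactly the target clusters. Assign each point to some $A'$ that contains it, or arbitrarily if there is none. ■

## 4 The Pair Problem

We now bound the threshold. The upper bound comes from comparing two flows.

**Theorem 13** *$\mathrm{Pair}(2)$ can be solved in deterministic polynomial time. Hence $c^*\le2$.*

**Proof:** For $k=0,1$, let $f_k$ be the largest value of a flow from $s$ to $t$ along walks with exactly $k$ negative edges, with the weights as capacities. Both values are given by linear programs. For $f_1$, use two copies of the positive graph that share capacities, with the negative edges leading from the first copy to the second. We answer "together" if $f_0>f_1$, and "apart" otherwise.

Suppose $s,t$ are together in all $2$-approximations, and let $C$ be their optimal cluster. Every walk counted by $f_1$ contains a disagreement of $\mathcal C^*$, so $f_1\le\mathrm{OPT}$. Splitting $C$ along any cut between $s$ and $t$ raises the cost by more than $\mathrm{OPT}$, so every such cut has positive weight above $\mathrm{OPT}$. Hence $f_0>\mathrm{OPT}\ge f_1$.

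Suppose they are apart in all $2$-approximations, with optimal clusters $C\ni s$ and $C'\ni t$. Then $f_0\le w(\partial C)\le\mathrm{OPT}$. Form a network from the positive edges inside $C$, the positive edges inside $C'$, and the negative edges between them, directed from $C$ to $C'$. Its cuts have capacities
$$w(A,C\setminus A)+w^-(A,A')+w(A',C'\setminus A'),\qquad s\in A\subseteq C,\quad t\in A'\subseteq C'.$$
Replacing $C,C'$ by $A\cup A'$, $C\setminus A$ and $C'\setminus A'$ raises the cost by at most this amount, and it joins $s$ with $t$. So every cut exceeds $\mathrm{OPT}$, and $f_1>\mathrm{OPT}\ge f_0$. ■

### 4.1 Hardness of the Pair Problem

We start from systems of equations $x_ux_v=\sigma$, where $u\ne v$ and $\sigma,x_u,x_v\in\{\pm1\}$. Equations may repeat. Let $\nu$ be the least fraction of equations violated by an assignment.

**Fact 14** (a) [15] *For every $\eta>0$, it is NP-hard to distinguish $\nu\le1/4+\eta$ from $\nu\ge5/16-\eta$.*

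(b) [17, 20] *Under the Unique Games Conjecture, for every $0<\lambda<1/4$, it is NP-hard to distinguish $\nu\le\lambda$ from $\nu\ge\frac2\pi\sqrt\lambda$.*

The bound proved in [17, 20] is arbitrarily close to $\frac2\pi\arcsin\sqrt\lambda$. The slack in (b) lets us round the weights and treat the equations as unweighted.

A *paired graph* $H$ is a graph with positive edges whose vertices are matched into pairs $\{v,\bar v\}$. It comes with a probability distribution $p$ on the vertices, with $p(v)=p(\bar v)$. For a partition of the vertices, let $\mathrm{cut}$ be the weight it cuts, and let $\zeta$ be the total probability of the pairs it separates. We say that $H$ is

- *$\eta$-separable* if some partition into two parts separates all pairs and has $\mathrm{cut}\le\eta$;
- *$\eta$-inseparable* if every partition has $\mathrm{cut}\ge\zeta-\eta$.

The *double cover* of a system of $q$ equations is the following paired graph. Each variable $u$ gives a pair $(u,+1),(u,-1)$. Each equation $x_ux_v=\sigma$ gives two edges of weight $1/q$, joining $(u,b)$ to $(v,\sigma b)$ for $b=\pm1$. The distribution $p$ is proportional to degree.

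Given a partition, call a variable *free* if its pair is not separated. At most a $1-\zeta$ fraction of the equations have both variables free. An ordering of the parts assigns a value to every other variable: $x_u=+1$ if the part of $(u,+1)$ comes before that of $(u,-1)$, and $x_u=-1$ otherwise. If neither edge of an equation is cut, then either both its variables are free, or both are assigned and the equation holds.

**Lemma 15** *Assume the Unique Games Conjecture, and fix $\eta>0$. In polynomial time we can map a Boolean formula to a paired graph that is $\eta$-separable if the formula is satisfiable, and $\eta$-inseparable otherwise.*

**Proof:** Choose a small $\lambda$ with $\sqrt\lambda$ rational and $12\sqrt\lambda\le\eta$, and apply the reduction of Fact 14(b).

Consider the relaxation of [13]. It chooses unit vectors $z_u$ to minimize the average of $\lambda_e=(1-\sigma\langle z_u,z_v\rangle)/2$ over the equations $e$. Solve it to accuracy $\lambda^2$. If this shows that the minimum exceeds $\lambda$, the formula is unsatisfiable, and we output a single pair joined by an edge of weight $1$. Otherwise we have vectors for which the average is at most $\lambda+\lambda^2$, and we take the double cover.

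If the formula is satisfiable, let $x$ be an optimal assignment of the system. The set $\{(u,x_u)\}$ and its complement separate all pairs, with $\mathrm{cut}\le2\lambda$.

Suppose the formula is unsatisfiable, and take any partition. Assign the variables that are not free by any ordering of the parts, and assign the free ones by a random hyperplane. An equation with two free variables fails with probability
$$\tfrac2\pi\arcsin\sqrt{\lambda_e}\le\tfrac2\pi\sqrt{\lambda_e}+\lambda_e .$$
Any other equation can fail only if one of its edges is cut. By the Cauchy–Schwarz inequality,
$$\tfrac2\pi\sqrt\lambda\le\nu\le\mathrm{cut}+\tfrac2\pi\sqrt{(1-\zeta)(\lambda+\lambda^2)}+2\lambda\le\mathrm{cut}+\tfrac2\pi\big(1-\tfrac\zeta2\big)\sqrt\lambda+3\lambda .$$
Thus $\mathrm{cut}\ge\zeta\sqrt\lambda/\pi-3\lambda$.

We output the double cover with its weights multiplied by $4/\sqrt\lambda$. The two bounds become $\mathrm{cut}\le8\sqrt\lambda$ and $\mathrm{cut}\ge\zeta-12\sqrt\lambda$. ■

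**Theorem 16** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $c^*\ge1.04$, and under the Unique Games Conjecture $c^*\ge3/2$.*

**Proof:** We build two gadgets from a paired graph $H$ on a vertex set $V$. When $H$ is $\eta$-separable, $(A,\bar A)$ denotes the partition that shows it.

*The gadget $G_1(H)$.* Take $H$. Join each $v$ to both $s$ and $t$ by positive edges of weight $p(v)$. Join each pair $\{v,\bar v\}$ by a negative edge of weight $2p(v)$.

- With $s,t$ together, the least cost is exactly $1$. One cluster achieves this. Conversely, each pair either pays for its negative edge or has a member outside the cluster of $s,t$, and both cost $2p(v)$.
- With $s,t$ apart, every $v$ pays for an edge to $s$ or to $t$, so the cost is at least $1+(1-\zeta)+\mathrm{cut}$. This is at least $2-\eta$ if $H$ is $\eta$-inseparable. If $H$ is $\eta$-separable, the clusters $\{s\}\cup A$ and $\{t\}\cup\bar A$ cost at most $1+\eta$.

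*The gadget $G_2(H)$.* Take two copies of $H$, on $V$ and $V'$. For each $v$, add positive edges $sv$, $tv'$ and $v\bar v'$ of weight $p(v)$, and a negative edge $vv'$ of weight $2p(v)$.

- With $s,t$ apart, the least cost is exactly $1$. The clusters $\{s\}\cup V$ and $\{t\}\cup V'$ achieve this. Conversely, the edge-disjoint paths $s,v,\bar v',t$ must all be cut.
- With $s,t$ together and $H$ $\eta$-separable, the clusters $\{s,t\}\cup A\cup\bar A'$ and $\bar A\cup A'$ cost at most $1+2\eta$.
- With $s,t$ together and $H$ $\eta$-inseparable, the cost is at least $2-2\eta$.

To prove the last item, note that each path $s,v,v',t$ contains a disagreement. So the added edges at $v,\bar v,v',\bar v'$ cost at least $2p(v)$. If the pair is separated in neither copy, they cost at least $4p(v)$. Indeed, if all four points share a cluster, both negative edges are paid. Otherwise $v\bar v'$ and $\bar vv'$ are cut, and so are both edges to $s$ or both edges to $t$. The total cost is therefore at least
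$$2-\zeta-\zeta'+\mathrm{cut}+\mathrm{cut}'\ge2-2\eta,$$
where primes refer to the second copy.

*The bound $3/2$.* Given formulas $\varphi_1,\varphi_2$, build $H_1,H_2$ by Lemma 15. Glue $G_1(H_1)$ and $G_2(H_2)$ at $s$ and $t$. The least costs add, as follows.

| | $s,t$ together | $s,t$ apart |
|---|---|---|
| only $\varphi_1$ satisfiable | $\ge3-2\eta$ | $\le2+\eta$ |
| only $\varphi_2$ satisfiable | $\le2+2\eta$ | $\ge3-\eta$ |

For $c<3/2$ and small $\eta$, both rows meet the promise of $\mathrm{Pair}(c)$. So an efficient algorithm for $\mathrm{Pair}(c)$ selects a satisfiable formula out of two, whenever at least one is satisfiable. (If both are, any answer will do.)

Apply this selection to the two restrictions of a formula on one variable, and repeat for each variable. This finds a satisfying assignment whenever one exists, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

*The bound $1.04$.* Let $H$ be the unscaled double cover of a system from Fact 14(a). We claim that the least cost of $G_1(H)$ with $s,t$ apart is $1+2\nu$. An optimal assignment gives the upper bound.

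For the lower bound, take any partition. Order its parts at random, and give the free variables independent random signs. An equation with two free variables fails with probability $1/2$. Any other equation with $k$ cut edges fails with probability at most $k/2$. This is clear for $k=0$ and $k=2$. For $k=1$, the probability is $1/2$ if one variable is free. If neither is free, three distinct parts are involved, and the equation fails only if the part containing the uncut edge lies between the other two, which has probability $1/3$. Hence $2\nu\le\mathrm{cut}+(1-\zeta)$, proving the claim.

Now add a negative edge $st$ of weight $0.561$. Keeping $s,t$ together costs exactly $1.561$. Keeping them apart costs at most $1.5+2\eta$ in one case of Fact 14(a), and at least $1.625-2\eta$ in the other. For small $\eta$ both ratios exceed $1.04$, so $\mathrm{Pair}(1.04)$ is NP-hard. ■

**Note:** After scaling, the weights in this proof are polynomially bounded integers. An edge of weight $k$ can be replaced by $k$ paths of length two, whose first edge is positive and whose second edge carries the original sign. This preserves the least costs with $s,t$ together and apart. In Theorem 5, unit clique edges suffice once $N>c\cdot\mathrm{OPT}$. So both lower bounds apply to low error clustering on simple unweighted graphs, the setting of the question in [6].

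## 5 Conclusions and Open Questions

On general graphs, correlation clustering has a constant stability threshold, equal to the threshold for deciding the relation of a single pair of points. Above it, the error achievable in polynomial time is within a polylogarithmic factor of $\epsilon$. Below it, constant error is unavoidable even for polynomially small $\epsilon$.

The first open question is the exact value of $c^*$ in $[3/2,2]$. By Theorem 11, any better algorithm for the pair problem immediately extends the range of the clustering algorithm.

The second is whether the error can be made independent of $n$ for some constant $c$, with no assumption on cluster sizes. In our bound, $n$ enters only through the approximation ratio $\rho$ for sparsest cut, and we do not know whether this dependence is necessary.
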